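# Signed Sensor Swaps Attain the Asymptotically Best Worst-Case Detection Margin of Low-Cost Linear Coding Schemes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coding the sensor outputs with a secret matrix can expose data injections that were designed to be stealthy for the uncoded system. We determine how much of such an injection a low-cost code can be guaranteed to expose. Suppose that the number $p$ of sensors is even, and that the unstable modes reach the sensors through a subspace of dimension $d\le p/2$. The detection margin of a code is the sine of the smallest angle between this subspace and its decoded image. For every such system, a polynomial-time algorithm finds a code with margin greater than $1-2d/p$ that only swaps sensors in pairs and changes signs. The output is random, with min-entropy within $2d$ bits of a uniform choice among such codes. Conversely, let $d/p\to\delta\in(0,1/2]$ and let the subspace be uniformly random. With high probability, no linear code using $o(p^2/\log p)$ operations has margin above $1-2\delta+o(1)$, whatever its real coefficients or condition number. The order $p^2/\log p$ is sharp. Attackers who know the current code are not covered.

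## I. Introduction

Cyber-physical systems often send measurements over channels that an adversary can modify. An attacker who knows the model can then corrupt the state estimate while barely changing the residue on which the detector acts [2], [3]. Active defenses invalidate the attacker's model, for example by varying the dynamics [4].

Miao, Zhu, Pajic and Pappas [1] propose to multiply the measurements by a secret invertible matrix. They build the matrix from Givens rotations and argue that it costs less than encryption. Their guarantee is qualitative: the residue of a formerly stealthy attack should become unbounded. They leave the design of structurally constrained codes for future work.

Liu et al. [5] derive detection conditions and optimize the cost of coding in power system state estimation. For moving target defense, Lakshminarayana and Yau [6] measure effectiveness by the smallest principal angle between the old and new measurement subspaces. Xu et al. [7] prove that this angle governs worst-case detection, and maximize it numerically. To our knowledge, the best angle attainable at a given coding cost has not been determined.

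We make three contributions, for attacks designed against the uncoded system, with $p$ sensors and an attack subspace of dimension $d\le p/2$.

1. For even $p$ and every subspace, we construct $p/2$ disjoint Givens rotations by $\pm\pi/2$ with margin at least $1-2(d-1)/p$. At least a fraction $4^{-d}$ of all such codes are this good, and we sample one in polynomial time (Theorem 1).
2. When $d^2\gg p\log p$, we show that for most subspaces no linear code with $o(d^2/\log p)$ operations is asymptotically better (Theorem 2). The code may depend arbitrarily on the subspace and need not be orthogonal.
3. When $d$ is proportional to $p$, margins close to one become attainable at cost of order $p^2/\log p$. Thus every budget from $p/2$ to $o(p^2/\log p)$ gives the same worst-case margin in the limit (Corollary 1).

The margin $1-2\delta$ corresponds to the cosine $2\sqrt{\delta(1-\delta)}$, the limiting value for two independent random subspaces [8]. Theorem 2 plays the role that the Alon–Boppana bound plays for Ramanujan graphs. The construction uses the interlacing families of Marcus, Spielman and Srivastava [9], [10], their extension to reflection groups [11], and Cohen's idea of computing conditional expected polynomials [12]. These methods already give the same cosine for some unrestricted signed permutation. Kadison–Singer signings [9], [13] keep the sensors in place, but require every sensor to have small leverage. What we add is the restriction to pairs, the counting and sampling statement, and the lower bound for all low-cost linear maps.

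Section II gives the model, and Section III relates the margin to the residue. Section IV contains the construction and Section V the lower bound. Examples and conclusions follow in Sections VI and VII.

## II. System and Attack Model

### A. Linear system model

As in [1], consider
$$x_{k+1}=Ax_k+Bu_k+w_k,\qquad y_k=Cx_k+v_k,$$
with $x_k\in\mathbb R^n$, $y_k\in\mathbb R^p$, and independent white Gaussian noises of covariances $Q$ and $R$. A steady-state Kalman filter has gain $K$, with $A-KCA$ stable. Its estimation error is $e_k$ and its residue is $z_k$. Norms are Euclidean or spectral unless marked otherwise.

Fix an $A$-invariant subspace $\mathcal U\subseteq\mathbb R^n$ containing all modes with $|\lambda|\ge1$. The *attack subspace* is $W=C\mathcal U$. Let $d=\dim W\ge 1$, and let $P$ be the orthogonal projector onto $W$. The unstable subspace gives the smallest $d$, while $\mathcal U=\mathbb R^n$ gives $W=\operatorname{range}C$.

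### B. Data injection and coding

If $b_k$ is added to the measurement entering the filter, the error and residue change by
$$\Delta z_k=CA\Delta e_{k-1}+b_k,\qquad \Delta e_k=A\Delta e_{k-1}-K\Delta z_k,\qquad \Delta e_{-1}=0. \tag{1}$$
Fix $M>0$. An injection $y^a_k$ is *stealthy* if $b_k=y^a_k$ gives $\|\Delta z_k\|\le M$ for all $k$.

With a coding matrix $\Sigma$, the sensors transmit $\Sigma y_k$ and the receiver applies $\Sigma^{-1}$. The same injection then gives $b_k=\Sigma^{-1}y^a_k$. We denote the resulting changes by $\Delta z'_k$ and $\Delta e'_k$. This is the threat model of [1, Sec. III].

## III. Detection Margin of a Coding Matrix

**Definition 1.** Let $\theta(\Sigma)$ be the smallest principal angle between $W$ and $\Sigma^{-1}W$. The *detection margin* is
$$\gamma(\Sigma)=\sin\theta(\Sigma)=\min_{0\ne a\in W}\frac{\|(I-P)\Sigma^{-1}a\|}{\|\Sigma^{-1}a\|}.$$

If $d>p/2$, every code has margin zero. The next proposition is a dynamic counterpart of [7, Prop. 3]. Put
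$$\kappa=1+\sum_{j\ge1}\|(I-P)CA^jK\|.$$
The sum converges because $(I-P)C$ vanishes on $\mathcal U$ and $A$ induces a stable map on $\mathbb R^n/\mathcal U$. If $W=\operatorname{range}C$, then $\kappa=1$.

**Proposition 1.**

(a) For every stealthy injection and every $k$,
$$\kappa\max_{j\le k}\|\Delta z'_j\|\ \ge\ \gamma(\Sigma)\,\|\Sigma^{-1}y^a_k\|-2\kappa M\|\Sigma^{-1}\|.$$
If $W=\operatorname{range}C$, the left side can be replaced by $\|\Delta z'_k\|$.

(b) Suppose that $A=I$, $C$ has full column rank, $Q\succ0$ and $R=I$. For every invertible $\Sigma$, there is a stealthy injection with $\|\Delta e_k\|\to\infty$ such that
$$\frac{\|\Delta z'_k\|}{\|\Sigma^{-1}y^a_k\|}\to\sin\theta(\Sigma),\qquad \frac{\|C\Delta e'_k\|}{\|\Sigma^{-1}y^a_k\|}\to\cos\theta(\Sigma).$$

*Proof.* (a) By (1), $b_k=\Delta z_k+\sum_{j=1}^kCA^jK\Delta z_{k-j}$. Hence
$$\|(I-P)b_k\|\le\kappa\max_{j\le k}\|\Delta z_j\|,$$
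and only the term $j=k$ is needed if $W=\operatorname{range}C$. For the uncoded system, this gives $y^a_k=a+r$ with $a\in W$ and $\|r\|\le\kappa M$. Therefore
$$\|(I-P)\Sigma^{-1}y^a_k\|\ge\gamma\|\Sigma^{-1}a\|-\|\Sigma^{-1}r\|\ge\gamma\|\Sigma^{-1}y^a_k\|-2\kappa M\|\Sigma^{-1}\|.$$
Now apply the first inequality to the coded system.

(b) Let $\Pi\succ0$ be the steady-state prediction covariance. The matrix $I-CK=(C\Pi C^T+I)^{-1}$ is the identity on $W^\perp$ and a strict contraction on $W$. For $b_k=kb$, equation (1) gives
$$C\Delta e_k=(I-CK)\Delta z_k-kb,\qquad \Delta z_{k+1}=(I-CK)\Delta z_k+b.$$
Thus $\Delta z_k=k(I-P)b+O(1)$ and $C\Delta e_k=-kPb+O(1)$. Take $y^a_k=ka$, where $a$ is a minimizer in Definition 1. The case $b=a$ shows that this injection is stealthy when $a$ is scaled to be small enough. The case $b=\Sigma^{-1}a$ gives the limits. ∎

Since $A-KCA$ is stable, an unbounded error requires an unbounded injection. A positive margin therefore makes the residue of every such stealthy attack unbounded. Part (b) shows that the coefficient $\gamma$ is exact for the random-walk model.

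**Definition 2.** A *linear program* starts from the entries of $y$. Each step forms $\alpha g+\beta h$ from two available values $g,h$, with arbitrary real constants $\alpha,\beta$. The *cost* of $\Sigma$ is the least number of steps after which all entries of $\Sigma y$ are available.

A product of $r$ Givens rotations costs at most $2r$. An invertible matrix with $r$ nonzero entries costs at most $r$.

## IV. Algorithm to Compute a Signed Pairing

Let $p=2m$, and let $E_{jl}$ be the matrix with $1$ in position $(j,l)$, $-1$ in position $(l,j)$, and zeros elsewhere. A *signed pairing* is a matrix $J=\sum\pm E_{jl}$, summed over a partition of the sensors into pairs. It is a product of $m$ disjoint Givens rotations by $\pm\pi/2$, and $J^{-1}=J^T=-J$. Its cost is at most $m$, since it needs only sign changes. There are $p!/m!$ signed pairings.

**Theorem 1.** Let $p=2m$ and $2\le d\le m$, and let $W$ be any $d$-dimensional subspace of $\mathbb R^p$. Algorithm 1 below uses polynomially many arithmetic operations and random choices. It always returns a signed pairing with
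$$\gamma(J)>1-\frac{2(d-1)}p. \tag{2}$$
No pairing is returned with probability greater than $4^d\,m!/p!$. In particular, at least a fraction $4^{-d}$ of all signed pairings satisfy (2).

For $d=1$, every signed pairing has margin one by skew-symmetry. For odd $p$, one can append a dummy sensor, at the price of one more transmitted number.

### A. Expected characteristic polynomials

Let $U\in\mathbb R^{p\times d}$ have orthonormal columns spanning $W$, and denote its rows by $r_j^T$. Then $\cos\theta(J)=\|U^TJU\|$. The matrix $\mathrm iU^TJU$ is Hermitian, and its spectrum is symmetric about zero. Hence $\cos\theta(J)$ is the largest root of
$$\chi_J(x)=\det(xI-\mathrm iU^TJU).$$
This is why quarter turns are useful: a bound on one end of the spectrum controls the norm. Inequality (2) says that all roots of $\chi_J$ are smaller than
$$\xi=\frac{2\sqrt{(d-1)(p-d+1)}}p.$$

Let $F$ be a partial signed pairing, and let $T$ be its set of unpaired sensors, with $|T|=2t$. Define $\chi_F$ as the average of $\chi_J$ over all completions $J$ of $F$. For a fixed $j\in T$ and each $l\in T\setminus\{j\}$, put
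$$\chi_{F,l}=\tfrac12\big(\chi_{F+E_{jl}}+\chi_{F-E_{jl}}\big).$$
Then $\chi_F$ is the average of the $2t-1$ polynomials $\chi_{F,l}$.

> **Algorithm 1: Sample a coding matrix**
>
> **Input:** $U$.
>
> **Initialization:** $F=0$ and $T=\{1,\dots,p\}$.
>
> **Iteration:** While $T\ne\emptyset$, let $j=\min T$.
> 1. Draw $l\in T\setminus\{j\}$ with probability proportional to $\max\{\chi_{F,l}(\xi),0\}$.
> 2. Draw $\tau\in\{1,-1\}$ with probability proportional to $\max\{\chi_{F+\tau E_{jl}}(\xi),0\}$.
> 3. Add $\tau E_{jl}$ to $F$, and remove $j,l$ from $T$.
>
> **Return:** $J=F$.

A polynomial is *stable* if it is identically zero or has no zero with all variables in the open upper half-plane. We use the following known facts; see [14] for (S1)–(S4), [15] for the origin of (S4), and [11, Sec. 2.5] for (S5).

- **(S1)** If $H$ is Hermitian and all $H_j\succeq0$, then $\det(H+\sum_j\zeta_jH_j)$ is real and stable.
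- **(S2)** Stability is preserved by products, by derivatives in nonnegative directions, and by setting variables to real values.
- **(S3)** A symmetric multiaffine polynomial is stable if it is stable when all its variables are set equal (Grace–Walsh–Szegő).
- **(S4)** If $g$ is stable and multiaffine, and $g'$ is obtained by exchanging two variables, then every convex combination of $g$ and $g'$ is stable.
- **(S5)** If all convex combinations of two monic polynomials of equal degree are real-rooted, the two have a common interlacing. In particular, the second largest root of either is at most the largest root of the other.

**Lemma 1.** Write $[s^a]$ for the coefficient of $s^a$. Then
$$\chi_F(x)=\sum_{q=0}^t(-1)^q\frac{\binom tq}{\binom{2t}{2q}}\,[s^{2q}]\det\Big(xI-\mathrm iU^TFU+s\sum_{j\in T}r_jr_j^T\Big). \tag{3}$$
Moreover, every convex combination of $\chi_{F,l}$ and $\chi_{F,l'}$ is real-rooted. The same holds for $\chi_{F+E_{jl}}$ and $\chi_{F-E_{jl}}$.

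*Proof.* For a $2\times2$ matrix $Y$, the function $\det(X+[r_j\ r_l]\,Y\,[r_j\ r_l]^T)$ is affine in the entries of $Y$ and in $\det Y$. Hence
$$\phi(\tau,\zeta_j,\zeta_l):=\det\big(X-\mathrm i\tau U^TE_{jl}U+\zeta_jr_jr_j^T+\zeta_lr_lr_l^T\big)$$
is an affine function of $(\tau,\zeta_j,\zeta_l)$ plus a multiple of $\zeta_j\zeta_l-\tau^2$. Write $\partial_j=\partial/\partial\zeta_j$. For a random sign $\tau$ with mean $\bar\tau$, it follows that
$$\mathbb E\,\phi(\tau,0,0)=\big(1-(1-\bar\tau^2)\partial_j\partial_l\big)\phi(\bar\tau,\zeta_j,\zeta_l)\big|_{\zeta=0}. \tag{4}$$

Define
$$D_F(x,\zeta)=\det\Big(xI-\mathrm iU^TFU+\sum_{j\in T}\zeta_jr_jr_j^T\Big).$$
It is multiaffine in $\zeta$, and it is stable by (S1). For a multiaffine polynomial $g(\omega)=\sum_{S\subseteq T}g_S\prod_{j\in T\setminus S}\omega_j$, put
$$\langle g,D_F\rangle=\sum_{S\subseteq T}g_S\,\partial^SD_F(x,0)=\prod_{j\in T}(\partial_{\zeta_j}+\partial_{\omega_j})\big[D_F(x,\zeta)g(\omega)\big]\Big|_{\zeta=\omega=0}.$$
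If $g$ is real and stable, then (S2) shows that $\langle g,D_F\rangle$ is real-rooted or zero.

Let $g_T$ be the average of $\prod_{\{j,l\}\in\pi}(\omega_j\omega_l-1)$ over all partitions $\pi$ of $T$ into pairs. It is symmetric and multiaffine, with diagonal $(\omega^2-1)^t$. So it is stable by (S3).

Applying (4) with $\bar\tau=0$ to each pair gives $\chi_F=\langle g_T,D_F\rangle$. A given set of size $2q$ is a union of pairs of a random $\pi$ with probability $\binom tq/\binom{2t}{2q}$. This proves (3).

In the same way,
$$\chi_{F,l}=\big\langle(\omega_j\omega_l-1)\,g_{T\setminus\{j,l\}},\ D_F\big\rangle.$$
The first argument is stable, because $\omega_j\omega_l-c$ is stable for every $c\ge0$. Replacing $l$ by $l'$ exchanges two of its variables. Thus (S4) proves the claim about $\chi_{F,l}$ and $\chi_{F,l'}$.

Finally, by (4), the convex combination of $\chi_{F\pm E_{jl}}$ with mean sign $\bar\tau$ equals
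$$\big\langle(\omega_j\omega_l-(1-\bar\tau^2))\,g_{T\setminus\{j,l\}},\ D_{F+\bar\tau E_{jl}}\big\rangle,$$
where $D$ keeps all variables indexed by $T$. Both arguments are stable, so this polynomial is real-rooted. ∎

### B. Analysis of the algorithm

**Lemma 2.** For the empty pairing, $\chi_0(x)\ge(x/4)^d$ for all $x\ge\xi$.

*Proof.* Let $h(x)=(x^2-1)^m$ and $f_j=(j!/p!)\,h^{(p-j)}$. For $F=0$, the determinant in (3) is $(x+s)^d$. Comparing coefficients gives $\chi_0=f_d$.

We have $f_0=1$ and $f_1=x$. Differentiating $(x^2-1)h'=pxh$ exactly $p-j$ times gives
$$(p-j)f_{j+1}=(p-2j)xf_j-j(1-x^2)f_{j-1}.$$
For $x\ge\xi$ and $j\le d-1$, we have $p^2x^2\ge4j(p-j)$. Equivalently,
$$j(1-x^2)\le\frac{(p-2j)^2x^2}{4(p-j)}.$$

We claim that
$$\frac{f_{j+1}}{f_j}\ge\frac{m-j}{p-j}\,x\qquad(0\le j\le d-1).$$
This holds for $j=0$. The factors $(m-j)/(p-j)$ decrease in $j$, so the claim for $j-1$ gives $f_{j-1}/f_j\le2(p-j)/((p-2j)x)$. Hence $j(1-x^2)f_{j-1}/f_j\le(p-2j)x/2$, and the recurrence gives the claim for $j$.

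The product of all $m$ factors is $\binom{2m}m^{-1}\ge4^{-m}$. Since they decrease, the product of the first $d$ is at least $4^{-d}$. ∎

*Proof of Theorem 1.* We show that the current polynomial always has all its roots below $\xi$. Initially this follows from Lemma 2.

At each random choice, the current polynomial $\chi$ is the average of $L$ candidates $\psi_1,\dots,\psi_L$. Since $\chi(\xi)>0$, some candidate has positive weight. Let $\rho$ be the smallest of the largest roots of the candidates. By Lemma 1 and (S5), each $\psi_i$ has second largest root at most $\rho$, and its largest root is at least $\rho$. Thus $\psi_i(\rho)\le0$ for all $i$. It follows that $\chi(\rho)\le0$, and so $\rho<\xi$.

Each candidate therefore has at most one root in $[\xi,\infty)$, counted with multiplicity. A candidate that is positive at $\xi$ has none. This proves the invariant, and hence (2).

Candidate $i$ is chosen with probability at most $\psi_i(\xi)/(L\chi(\xi))$. These bounds telescope, and the product of the numbers $L$ is $p!/m!$. For any possible output $J$,
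$$\Pr(J)\le\frac{m!}{p!}\,\frac{\chi_J(\xi)}{\chi_0(\xi)}\le4^d\,\frac{m!}{p!}.$$
The last step uses Lemma 2 and $\chi_J(\xi)\le\xi^d$, which holds because the roots of $\chi_J$ are symmetric about zero and lie in $(-\xi,\xi)$.

The algorithm evaluates (3) $O(p^2)$ times. Each evaluation needs the coefficients of one $d\times d$ determinant in $s$, which can be found by interpolation. ∎

**Remark 1.** The theorem also applies after a code has been compromised. If the attacker has learned $\Sigma_0$ and injects $\Sigma_0y^a_k$, switching to $\Sigma_0J$ gives the decoded injection $J^{-1}y^a_k$. If $\Sigma_0$ is a signed permutation, so is the new code.

## V. Limits of Low-Cost Coding Matrices

A dense orthogonal matrix can move $W$ into $W^\perp$ and attain margin one. We now show that low-cost codes cannot close any fixed part of the gap between (2) and this value.

**Theorem 2.** For every $\varepsilon\in(0,1)$ there is $c>0$ with the following property. Let $1\le d\le p/2$ and $s\ge1$ satisfy
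$$(s+p)\log p\le cd^2,$$
and put $\delta=d/p$. Let $W$ be a uniformly random $d$-dimensional subspace of $\mathbb R^p$. With probability at least $1-e^{-cd^2}$, every invertible $\Sigma$ for which $\Sigma$ or $\Sigma^{-1}$ has cost at most $s$ satisfies
$$\cos^2\theta(\Sigma)>(1-\varepsilon)\,4\delta(1-\delta).$$

The coefficients are unbounded and may be tuned to $W$, so a union bound over discretized codes is not available. We instead remove a small block of basis vectors from $W$. A bounded matrix then summarizes the effect of the code on the remaining subspace, and the removed block is independent of the family of all such matrices.

Throughout this section, set
$$Z_*=4\delta(1-\delta),\quad Z=(1-\varepsilon/2)Z_*,\quad \eta=\varepsilon/10,\quad \ell=\lfloor\varepsilon^2d/40\rfloor,\quad d_0=d-\ell.$$
Note that $Z<1$. By taking $c$ small, we may assume that $s\le p^2$ and that $d$ exceeds any prescribed function of $\varepsilon$.

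### A. A bounded summary of the code

Fix a subspace $W_0$ of dimension $d_0$, with projector $P_0$. Call an invertible $\Sigma$ *admissible* for $W_0$ if both conditions hold:

- $\Sigma$ or $\Sigma^{-1}$ has cost at most $s$;
- the principal cosines $\sigma_1\ge\dots\ge\sigma_{d_0}$ between $W_0$ and $V_0=\Sigma^{-1}W_0$ satisfy $\sigma_1^2\le(1-\varepsilon/2)Z$.

For admissible $\Sigma$, let the columns of $Y$ be a basis of $V_0$, and define
$$N=Z\,(I-P_0)Y\big(Y^T(ZI-P_0)Y\big)^{-1}Y^T(I-P_0). \tag{5}$$
This matrix does not depend on the basis. Choose the principal vectors $\sigma_ia_i+\sqrt{1-\sigma_i^2}\,n_i$ as the basis, with $a_i\in W_0$ and $n_i\in W_0^\perp$ orthonormal. Then
$$N=\sum_{i=1}^{d_0}\nu_in_in_i^T,\qquad \nu_i=Z\Big(1+\frac{1-Z}{Z-\sigma_i^2}\Big)=\frac{Z(1-\sigma_i^2)}{Z-\sigma_i^2}\in[1,2/\varepsilon]. \tag{6}$$
Minimizing separately over each coordinate $a_i^Ta$ gives, for $x\in W_0^\perp$,
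$$\min_{a\in W_0}\big\{Z\|x+a\|^2-\|P_{V_0}(x+a)\|^2\big\}=Z\|x\|^2-x^TNx. \tag{7}$$

**Lemma 3.** For fixed $W_0$, the set of matrices $N$ arising from admissible codes has a subset of size $p^{O(s+p)}$ that approximates each of its members within $1/p$. The implied constant is absolute.

*Proof.* There are at most $2(p+s)^{2s+p}$ ways to choose the operands of all steps, the outputs, and whether the program computes $\Sigma$ or $\Sigma^{-1}$. Fix one such choice. The entries of the computed matrix are polynomials of degree at most $s$ in the $2s$ coefficients.

Let $U_0$ be a basis matrix of $W_0$. Take $Y=\Sigma^{-1}U_0$ if the program computes the decoder, and $Y=\operatorname{adj}(\Sigma)U_0$ otherwise. By (5), each entry of $N$ has the form $g_{jl}/g_0$, with polynomials of degree at most $2d_0ps\le p^4$. Here $g_0=\det(Y^T(ZI-P_0)Y)$ is positive for admissible codes. By (6), the entries of $N$ are at most $2/\varepsilon\le p$ in absolute value.

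Consider the polynomials $g_{jl}-(k/p^2)g_0$ for all $j,l$ and all integers $|k|\le p^3$. There are at most $3p^5$ of them. Warren's bound, in the form given in [16], states that $L$ real polynomials of degree at most $D$ in $r\le L$ variables take at most $(8eDL/r)^r$ sign vectors in $\{-,0,+\}^L$. In our case this is $p^{O(s)}$.

Two admissible codes with the same sign vector give matrices whose entries differ by at most $p^{-2}$. The matrices then differ by at most $1/p$ in norm. Keep one matrix for each sign vector that occurs. ∎

The next estimate uses a Gaussian comparison of the kind in [17].

**Lemma 4.** Let $N\succeq0$ be a nonzero $q\times q$ matrix, and let $\mathcal E$ be a uniformly random $\ell$-dimensional subspace of $\mathbb R^q$. Then
$$\Pr\Big(\frac{\operatorname{tr}(P_{\mathcal E}N)}\ell\le(1-\eta)\frac{\operatorname{tr}N}q\Big)\le\exp\Big(-\frac{\eta^2\ell\operatorname{tr}N}{4\|N\|}\Big).$$

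*Proof.* Let $\mathcal E$ be the range of a standard Gaussian $q\times\ell$ matrix $G$. Rotational invariance gives $\mathbb E[GG^T\mid\mathcal E]=qP_{\mathcal E}$. For $t>0$, Jensen's inequality yields
$$\mathbb E\,e^{-tq\operatorname{tr}(P_{\mathcal E}N)}\le\mathbb E\,e^{-t\operatorname{tr}(G^TNG)}=\det(I+2tN)^{-\ell/2}\le e^{-\ell t\operatorname{tr}N+\ell t^2\|N\|\operatorname{tr}N}.$$
Apply Markov's inequality with $t=\eta/(2\|N\|)$. ∎

### B. Proof of the lower bound

*Proof of Theorem 2.* Let $U$ be a uniformly random $p\times d$ matrix with orthonormal columns, and let $W$ be its range. Consider the $d$ cyclic intervals $\mathcal I\subseteq\{1,\dots,d\}$ of length $\ell$. For each interval, let $\mathcal E$ be the span of the columns indexed by $\mathcal I$, and let $W_0$ be the span of the other columns. Given $W_0$, the subspace $\mathcal E$ is uniform in $W_0^\perp$, which has dimension $q=p-d_0$.

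*Step 1: an estimate for all codes at once.* Condition on $W_0$, and apply Lemma 4 to each matrix kept in Lemma 3. By (6), $\operatorname{tr}N/\|N\|\ge\varepsilon d_0/2$. Each failure probability is therefore at most $e^{-c_1d^2}$, for some $c_1=c_1(\varepsilon)>0$. Summing over matrices and intervals gives a total of at most
$$d\,p^{O(s+p)}e^{-c_1d^2}\le e^{-cd^2}$$
when $c$ is small enough.

Assume that no failure occurs. Passing from a kept matrix to a nearby $N$ changes each of the two normalized traces in Lemma 4 by at most $1/p$. Also $2/p\le\eta d_0/p\le\eta\operatorname{tr}N/q$. Hence, for every interval and every code admissible for its $W_0$,
$$\frac{\operatorname{tr}(P_{\mathcal E}N)}\ell\ge(1-2\eta)\frac{\operatorname{tr}N}q. \tag{8}$$

*Step 2: choosing the block.* Suppose that a code within the cost bound has $\cos^2\theta(\Sigma)\le(1-\varepsilon)Z_*$. Put $V=\Sigma^{-1}W$, and let $\bar\sigma_1\ge\dots\ge\bar\sigma_d$ be the principal cosines between $W$ and $V$. Then $\bar\sigma_1^2\le(1-\varepsilon/2)Z$. Since $W_0\subseteq W$ and $V_0\subseteq V$, the code is admissible for every interval.

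Define
$$H=ZI-U^TP_VU\succ0,\qquad \mu=\frac1d\operatorname{tr}H^{-1}=\frac1d\sum_{i=1}^d\frac1{Z-\bar\sigma_i^2}\ge\frac1Z.$$
By averaging, there is an interval with $\sum_{i\in\mathcal I}(H^{-1})_{ii}\le\ell\mu$. Fix it.

We have $H_0:=ZI-U^TP_{V_0}U\succeq H$. So the $\mathcal I\times\mathcal I$ block of $H_0^{-1}$ also has trace at most $\ell\mu$. This block is the inverse of a Schur complement of $H_0$. By (7), that Schur complement is the compression of $ZI-N$ to $\mathcal E$. The arithmetic–harmonic mean inequality for its eigenvalues gives
$$Z-\frac{\operatorname{tr}(P_{\mathcal E}N)}\ell\ge\frac1\mu. \tag{9}$$

*Step 3: removing the block changes little.* In suitable orthonormal bases, the matrix of inner products between $W_0$ and $V_0$ is obtained from that between $W$ and $V$ by deleting $\ell$ rows and $\ell$ columns. Singular value interlacing gives $\sigma_i\ge\bar\sigma_{i+2\ell}$ for $i\le d-2\ell$. Each term $1/(Z-\bar\sigma_i^2)$ is at most $2/(\varepsilon Z)\le2\mu/\varepsilon$. Therefore
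$$\sum_{i=1}^{d_0}\frac1{Z-\sigma_i^2}\ge d\mu-\frac{4\ell\mu}\varepsilon\ge(1-\eta)d\mu.$$
Also $d_0\ge(1-\eta)d$, and $q\le(p-d)/(1-\eta)$ because $\ell\le\eta d\le\eta(p-d)$. Equations (6) and (8) now give
$$\frac{\operatorname{tr}(P_{\mathcal E}N)}\ell\ge\rho Z\big(1+(1-Z)\mu\big),\qquad \rho=(1-4\eta)\frac\delta{1-\delta}. \tag{10}$$

*Step 4: the contradiction.* Combining (9) and (10),
$$Z(1-\rho)\ge\frac1\mu+\rho Z(1-Z)\mu\ge2\sqrt{\rho Z(1-Z)}.$$
Squaring gives $Z(1-\rho)^2\ge4\rho(1-Z)$. Hence
$$Z\ge\frac{4\rho}{(1+\rho)^2}\ge(1-4\eta)\,4\delta(1-\delta)=(1-0.4\varepsilon)Z_*.$$
This contradicts $Z=(1-\varepsilon/2)Z_*$. ∎

### C. The cost at which the margin improves

When $d$ is proportional to $p$, the cost range in Theorem 2 has the right order. This follows from Lupanov's table method [18].

**Proposition 2.** Let $d\le p/2$ and $\varepsilon\in(0,1)$. For every $d$-dimensional $W$, there is an invertible $\Sigma$ of cost $O(p^2/(\varepsilon\log p))$ with $\cos\theta(\Sigma)\le\varepsilon$.

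*Proof.* Choose an orthogonal $\Omega$ with $\Omega^{-1}W\perp W$. A $p\times p$ matrix with independent mean-zero entries in $[-1,1]$ has norm at most $c_0\sqrt p$ with positive probability, for an absolute constant $c_0\ge1$ [19, Sec. 4.4]. Unbiased random rounding to multiples of $h=\varepsilon/(c_0\sqrt p)$ therefore gives an integer matrix $\Lambda$ such that $\Sigma=h\Lambda$ satisfies $\|\Sigma-\Omega\|\le\varepsilon$.

This $\Sigma$ is invertible. For $x\in\Sigma^{-1}W$, write $x=\Omega^{-1}\Sigma x-\Omega^{-1}(\Sigma-\Omega)x$. The first term is orthogonal to $W$, so $\|Px\|\le\varepsilon\|x\|$.

To bound the cost, note that $\sum_{j,l}|\Lambda_{jl}|\le p\|\Lambda\|_F=O(p^2/\varepsilon)$. Split the inputs into groups of size at most $g=\lceil(\log_2p)/6\rceil$. For each group, compute all integer combinations whose coefficients have $\ell_1$ norm at most $g$. There are at most $2^g\binom{2g}g\le8\sqrt p$ of them, and each takes one step.

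A row segment of $\Lambda$ with $\ell_1$ norm $L$ is a sum of $\lceil L/g\rceil$ table entries. Adding these entries and scaling by $h$ takes $O(p^2/(\varepsilon g))$ steps, which also covers the cost of the tables. ∎

**Corollary 1.** Let $p\to\infty$ through even values, with $d\le p/2$ and $d/p\to\delta\in(0,1/2]$. Define
$$\Gamma(s)=\inf_{\dim W=d}\ \sup_{\Sigma\text{ invertible},\ \operatorname{cost}(\Sigma)\le s}\gamma(\Sigma).$$
Then
$$\Gamma(s)\to\begin{cases}1-2\delta,&\text{if }p/2\le s=o(p^2/\log p),\\[2pt] 1,&\text{if }s\log p/p^2\to\infty.\end{cases}$$

*Proof.* In the first case, Theorem 1 bounds $\Gamma$ from below. Theorem 2 applies for every fixed $\varepsilon$ once $p$ is large, and gives the matching bound because $1-4\delta(1-\delta)=(1-2\delta)^2$. The second case follows from Proposition 2. ∎

**Remark 2.** The subspaces in Theorem 2 arise from actual plants: take $A=B=Q=I_d$, $C=U$ and $R=I_p$. Let $\delta<1/2$. By Proposition 1(b), for most such plants every code of cost $o(p^2/\log p)$ admits a formerly stealthy attack with
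$$\lim_{k\to\infty}\frac{\|\Delta e'_k\|}{\|\Delta z'_k\|}\ge\frac{2\sqrt{\delta(1-\delta)}}{1-2\delta}-o(1).$$

## VI. Illustrative Examples

### A. Changing directions is not enough

Take $A=B=Q=I_2$, $C=[I_2\ \ 0]^T\in\mathbb R^{4\times2}$ and $R=I_4$. A Givens rotation of sensors 1 and 2 by an angle in $(0,\pi/2]$ changes the direction of every nonzero vector in $W$. It thus meets the condition of [1, Lemma 2].

However, this rotation maps $W$ onto itself. By the proof of Proposition 1(b), a ramp in $W$ still has bounded residue and unbounded error after coding. For repeated unstable eigenvalues, the condition in [1] therefore needs strengthening, and $\gamma>0$ suffices. Here, pairing sensor 1 with 3 and sensor 2 with 4 gives margin one.

### B. A uniform pairing is not enough

Let $W$ be spanned by the first $d$ coordinate vectors. A signed pairing has positive margin only if no two of these sensors are paired. For a uniform pairing, this has probability
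$$\prod_{j=0}^{d-1}\frac{p-d-j}{p-1-2j}\le\exp\Big(-\frac{d(d-1)}{2p}\Big).$$
So when $d$ is proportional to $p$, the fraction of good pairings can indeed be exponentially small.

For $p=100$ and $d=25$, a uniform pairing has margin zero on this subspace with probability above $0.95$. In contrast, for every subspace of these dimensions, Algorithm 1 guarantees a margin above $0.52$. It uses 50 swaps with sign changes, and returns no code with probability above $2^{-260}$.

## VII. Conclusion

For injections designed against the uncoded system, one layer of quarter-turn Givens rotations gives a detection margin above $1-2d/p$ whenever $p$ is even and $d\le p/2$. When $d$ is proportional to $p$, no linear code of cost $o(p^2/\log p)$ improves this worst-case value asymptotically, and the cost threshold has the right order. The entropy bound protects only against guessing the code. It gives no guarantee against an attacker who learns the current code by eavesdropping. The exact optimum for $d=O(\sqrt{p\log p})$ is not determined by our results.
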